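\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Uncertainty Sets below the Coverage Radius: a Replication Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A constraint with $m$ predicted parameters can be protected by an ellipsoid around the prediction. Bertsimas and Boucher (2025) bound the resulting probability of violation when the parameters are conditionally independent and sub-Gaussian, but their bounds need a radius of order at least $\sqrt m$, even for a perfect model. We remove the sub-Gaussian hypothesis and replace $m$ by an effective dimension, which can be estimated consistently and vanishes for a well-specified Gaussian model. We then determine, up to constants, the smallest radius that can be certified from $N$ covariate values with $k\geq2$ responses each. For fixed risk, confidence and noise levels, it is of order $1+\sqrt\Delta+\sqrt{(\log m)/k}+(m/(Nk^2))^{1/4}$, where $\Delta$ is the excess loss of the model. Our procedure does not need to know $\Delta$ or the noise level, and is valid without moment assumptions. With one response per covariate value, order $\sqrt m$ is unavoidable.
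\end{abstract}

\section{Introduction}

Consider a constraint $g(\bm y,\bm x)\leq0$ on a decision $\bm x$, where $g$ is real-valued and concave in the uncertain parameters $\bm y\in\bbR^m$. From covariates $\bm X$, a trained model predicts a center $\hat{\bm y}(\bm X)$ and scales $\hat{\bm\sigma}(\bm X)>0$. The modeler then imposes
\begin{equation}\label{robust}
g(\bm y,\bm x)\leq0\quad\text{for all $\bm y$ such that }\left\lVert\frac{\bm y-\hat{\bm y}(\bm X)}{\hat{\bm\sigma}(\bm X)}\right\rVert_2\leq\rho,
\end{equation}
where the division is entry-wise. We ask how small $\rho$ can be if every decision rule satisfying (\ref{robust}) is to violate the constraint with probability at most $\alpha$.

When the parameters are independent with known means and sub-Gaussian scales, the probability of violation is at most $e^{-\rho^2/2}$ in every dimension. See Ben-Tal and Nemirovski (2000) \cite{btn} and Bertsimas et al.\ (2021) \cite{bdp}, and Bertsimas et al.\ (2026) \cite{bmdd} for a recent approach through limit theorems. A fitted model, however, has an unknown bias that varies with the covariates.

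One remedy is to enlarge the set until it contains a fraction $1-\alpha$ of held-out observations, as in Hong et al.\ (2021) \cite{hong}, Johnstone and Cox (2021) \cite{jc}, Sun et al.\ (2023) \cite{sun} and Zhao et al.\ (2026) \cite{zhao}. This \emph{coverage radius} is of order $\sqrt m$. Another is to calibrate against a specified downstream problem, as in Lam and Qian (2019) \cite{lam}, Stratigakos et al.\ (2026) \cite{strat} and Bao et al.\ (2026) \cite{bao}. The radius can then be smaller, but it is certified only for that problem.

The closest work is Bertsimas and Boucher (2025) \cite{bb}. Their main result, Theorem 3.2 there, applies to every concave constraint and every decision satisfying (\ref{robust}). It assumes that the parameters are independent and sub-Gaussian given the covariates. Its bounds do not go below order $\sqrt m$, because they depend on the distribution of a single residual, in which bias and noise cannot be told apart.

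This obstacle is known in statistics from Barber (2020) \cite{barber} and Medarametla and Cand\`es (2021) \cite{mc}. So is the idea of isolating the squared bias by multiplying two residuals observed at the same covariates. Carpentier et al.\ (2018) \cite{ckln} use it for matrix completion, and Lee and Barber (2021) \cite{lb} and Johnson et al.\ (2024) \cite{johnson} for a bounded scalar response. Lee et al.\ (2023) \cite{lbw} use repeated responses to strengthen coverage guarantees. We borrow this idea and their sampling model. Our task is to control the tails of an unbounded vector in every covariate-dependent direction, at the optimal rate.

\subsection{Contributions}

\begin{enumerate}
\item We strengthen the main theorem of \cite{bb}. Theorem \ref{thm:general} needs no tail assumption, implies the first bound of \cite{bb}, and reduces to $e^{-\rho^2/2}$ for a well-specified Gaussian model. We also show that the second, asymptotic bound of \cite{bb} fails as stated.
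\item We construct a radius from repeated responses that is valid in finite samples under conditional independence alone (Theorem \ref{thm:upper}). For a model with bounded excess loss, two responses per covariate value reduce the order of the radius from $\sqrt m$ to $\sqrt{\log m}+(m/N)^{1/4}$.
\item We prove a matching lower bound (Theorem \ref{thm:lower}). For $\alpha$ at least inverse polynomial in $m$, the two bounds agree simultaneously in the dimension, both sample sizes, the risk, the confidence, the noise level and the excess loss.
\end{enumerate}

Section \ref{sec:motivation} examines the existing bounds. Section \ref{sec:guarantees} contains the three theorems, and Section \ref{sec:example} works out an example.

\subsection{Notations and Definitions}

Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. The clipping map $\cl_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$ acts entry-wise on vectors. A random variable $\xi$ is $K$-sub-Gaussian if $\E e^{s\xi}\leq e^{K^2s^2/2}$ for all $s\in\bbR$. The letters $c,C$ denote positive constants that may change from line to line.

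The covariates lie in $\bbR^p$ and the trained model is fixed. The residual is $\bm r=(\bm y-\hat{\bm y}(\bm X))/\hat{\bm\sigma}(\bm X)$, and $\mu_{\bm X}$ is its law given $\bm X$. A \emph{replicate} $\bm r'$ is a conditionally independent draw from $\mu_{\bm X}$. We write
\[
\bm b(\bm X)=\E[\bm r\mid\bm X],\qquad t_m=\max_{j\in[m]}r_j^2,\qquad L=\E\norm{\bm r}^2 .
\]

Let $\mathcal P$ be the class of laws under which $r_1,\dots,r_m$ are independent given $\bm X$. For $K>0$ and $\Delta\geq0$, let $\mathcal G(K,\Delta)\subset\mathcal P$ consist of the laws under which each $r_j-b_j(\bm X)$ is $K$-sub-Gaussian given $\bm X$, and $\E\norm{\bm b(\bm X)}^2\leq\Delta$. The last expectation is the \emph{excess loss}: it equals $L$ minus the loss of the true conditional mean.

\section{Motivation with Half-Spaces}\label{sec:motivation}

We first remove $g$ from the problem by the usual separation argument (compare \cite{bdp}). For a law $\mu$ on $\bbR^m$ and $\rho\geq0$, define
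\[
v_\mu(\rho)=\sup_{\norm{\bm a}=1}\mu(\bm a^\top\bm r>\rho),\qquad V(\rho)=\E\,v_{\mu_{\bm X}}(\rho).
\]
By lower semicontinuity, the supremum can be restricted to a countable dense set, so it is measurable. The function $V$ is nonincreasing and right-continuous, and $V(\rho)\leq\P(\norm{\bm r}>\rho)$. We set $V(\infty)=0$.

\begin{proposition}\label{prop:half}
If $\bm x=\bm x(\bm X)$ satisfies (\ref{robust}), then $\P(g(\bm y,\bm x)>0)\leq V(\rho)$. No smaller bound holds for all concave constraints and all such decisions.
\end{proposition}

\begin{proof}
Given $\bm X$, the residuals that violate the constraint form an open convex set disjoint from the closed ball of radius $\rho$. This set therefore lies in a half-space $\{\bm a^\top\bm r>\rho\}$ with $\norm{\bm a}=1$. Conversely, let $g$ be affine in $\bm y$ with coefficients $\bm x$. Every such half-space is then the violation set of a decision satisfying (\ref{robust}), and we can choose a nearly maximizing $\bm a$ for each $\bm X$.
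\end{proof}

The two upper bounds on the probability of violation in \cite[Theorem 3.2]{bb} are
\begin{align}
&\E\exp\left(-\frac12\left(\frac{\rho^2}{t_m}-m\right)\right)+e^{m/2}\,\epsilon\left(\frac{\rho^2}{t_m}\right),\label{bb1}\\
&\E\exp\left(-\frac{\rho^2-L}{2t_m}\right)+\epsilon\left(\frac{\rho^2-L}{t_m}\right).\label{bb2}
\end{align}
Here $\epsilon(U)=\E q(U)-q(\E U)$, with $q(t)=e^{-1/2}(1/t-1/2)+e^{-2}-e^{-t}$ for $t<2$ and $q(t)=0$ otherwise. Bound (\ref{bb2}) is stated for $\rho^2\geq L$, in a limit $m\to\infty$ in which the law of large numbers holds for the losses.

\begin{proposition}\label{prop:old}
Expression (\ref{bb1}) is at least $\P(\norm{\bm r}\geq\rho)$. Moreover, there are instances satisfying the hypotheses of \cite{bb}, with $\norm{\bm r}^2/L\to1$ in probability, for which (\ref{bb2}) tends to $0$ while the probability of violation tends to $1/2$.
\end{proposition}

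\begin{proof}
The function $q$ is continuous, $q''(t)=2e^{-1/2}t^{-3}-e^{-t}>0$ on $(0,2)$, and $q'(2^-)<0$. Thus $q$ is convex and nonnegative, and $\epsilon\geq0$. When $\norm{\bm r}\geq\rho$, we have $mt_m\geq\rho^2$, so the exponential in (\ref{bb1}) is at least $1$. This proves the first claim.

Next take $\bm X\sim N(\bm0,I_m)$, $\bm y=2\bm X$, $\hat{\bm y}=\bm X$, unit scales, and $\rho^2=m+m^{1/4}$. Then $L=m$. The linear constraint $\hat{\bm y}^\top\bm y/\norm{\hat{\bm y}}\leq\norm{\hat{\bm y}}+\rho$ satisfies (\ref{robust}). It is violated when $\norm{\bm X}>\rho$, an event whose probability tends to $1/2$. Since $e^{-t/2}+q(t)\leq3/t$, expression (\ref{bb2}) is at most $3m^{-1/4}\E t_m=O(m^{-1/4}\log m)$.
\end{proof}

The residual in this example is standard normal, as it would be for a perfect Gaussian model. The two situations differ in the joint law of $(\bm r,\bm r')$, which motivates what follows.

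\section{Deriving Probabilistic Guarantees}\label{sec:guarantees}

We first give a bound in terms of expectations, as in (\ref{bb1}). We then account for sampling error, and finally show that the resulting radius is optimal.

\subsection{General Guarantees}

Fix $\tau>0$ and make one of the following two choices of a scale $\nu$ and kernels $\kappa_j$.
\begin{enumerate}
\item[(a)] Take $\nu=\tau$ and $\kappa_j(u,u')=\cl_\tau(u)\cl_\tau(u')$.
\item[(b)] Take any $\nu>0$, any distribution functions $Q_j$ of symmetric $\nu$-sub-Gaussian laws, and
\[
\kappa_j(u,u')=\nu\sqrt\pi\int_{-\tau}^{\tau}e^{t^2/\nu^2}\big(\ind\{u\leq t\}-Q_j(t)\big)\big(\ind\{u'\leq t\}-Q_j(t)\big)\,dt .
\]
\end{enumerate}
In (b), $Q_j$ is the modeler's guess for the law of $r_j$. It need not be correct.

\begin{theorem}\label{thm:general}
For every law in $\mathcal P$, every $\theta>0$ and all $0\leq\eta<\rho$,
\begin{equation}\label{general}
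V(\rho)\leq\P\big(\norm{\bm r-\cl_\tau(\bm r)}>\eta\big)+\exp\left(-\frac12\left(\frac{(\rho-\eta)^2}{\nu^2+1/\theta}-m_\theta\right)\right),
\end{equation}
where $m_\theta=\log\E\prod_{j=1}^m\big(1+\theta\kappa_j(r_j,r_j')\big)\geq0$.
\end{theorem}

The effective dimension $m_\theta$ takes the place of $m$ in (\ref{bb1}), and there is no Jensen gap. Three special cases show what is gained.
\begin{enumerate}
\item Choice (a) with $\theta=\tau^{-2}$ gives $m_\theta\leq m\log2$. Letting $\tau\to0$ and then $\eta\to\rho$ shows that the infimum of (\ref{general}) is at most $\P(\norm{\bm r}\geq\rho)$. By Proposition \ref{prop:old}, it never exceeds (\ref{bb1}).
\item If $\norm{\E[\cl_\tau(\bm r)\mid\bm X]}\leq b_0<\rho$ almost surely, choice (a) gives $m_\theta\leq\theta b_0^2$. Taking $\eta=0$ and optimizing over $\theta$ yields $\P(t_m>\tau^2)+e^{-(\rho-b_0)^2/(2\tau^2)}$.
\item If $\mu_{\bm X}=N(\bm0,I_m)$, choice (b) with $\nu=1$ and standard normal $Q_j$ gives $m_\theta=0$. Letting $\tau,\theta\to\infty$ with $\eta=0$ yields $e^{-\rho^2/2}$.
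\end{enumerate}

\begin{proof}
Let $\bm z=\cl_\tau(\bm r)$ and $D_j^2=\E[\kappa_j(r_j,r_j')\mid\bm X]$ with $D_j\geq0$. We claim that
\begin{equation}\label{mgf}
\E[e^{sz_j}\mid\bm X]\leq e^{\nu^2s^2/2}(1+|s|D_j)\qquad\text{for all }s\in\bbR .
\end{equation}
In case (a), $D_j=|\E[z_j\mid\bm X]|$. By convexity of the exponential, the left side is at most $\cosh(s\tau)+D_j|\sinh(s\tau)|/\tau\leq\cosh(s\tau)(1+|s|D_j)$, which gives (\ref{mgf}).

In case (b), $D_j^2=\nu\sqrt\pi\int_{-\tau}^\tau e^{t^2/\nu^2}(F_j-Q_j)^2dt$, where $F_j$ is the conditional distribution function of $r_j$. Clipping a symmetric $\nu$-sub-Gaussian variable leaves it $\nu$-sub-Gaussian. The identity $e^{s\cl_\tau(u)}=e^{s\tau}-s\int_{-\tau}^\tau e^{st}\ind\{u\leq t\}dt$ therefore gives
\[
\E[e^{sz_j}\mid\bm X]\leq e^{\nu^2s^2/2}+|s|\int_{-\tau}^\tau e^{st}|F_j-Q_j|\,dt .
\]
Now (\ref{mgf}) follows from the Cauchy--Schwarz inequality and $\int_\bbR e^{2st-t^2/\nu^2}dt=\nu\sqrt\pi e^{\nu^2s^2}$.

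Next, $1+|s|D_j\leq(1+\theta D_j^2)^{1/2}e^{s^2/(2\theta)}$. Conditional independence and the Chernoff bound give, for every unit vector $\bm a$,
\[
\P(\bm a^\top\bm z>\rho-\eta\mid\bm X)\leq\exp\left(-\frac{(\rho-\eta)^2}{2(\nu^2+1/\theta)}\right)\prod_{j=1}^m(1+\theta D_j^2)^{1/2}.
\]
If $\bm a^\top\bm r>\rho$, then $\bm a^\top\bm z>\rho-\eta$ or $\norm{\bm r-\bm z}>\eta$. Take the supremum over $\bm a$ and then the expectation. Since $\E\prod_j(1+\theta D_j^2)=e^{m_\theta}$, Jensen's inequality gives (\ref{general}).
\end{proof}

Although $m_\theta$ is defined through a replicate, it can be estimated from an ordinary validation set, in the spirit of Devroye et al.\ (2018) \cite{dglw}. Given $N$ independent observations, partition $\bbR^p$ into dyadic cubes of side $2^{-\lfloor(\log_2N)/(2p)\rfloor}$. Within each cube, form disjoint pairs of observations in the order of their indices.

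\begin{proposition}\label{prop:estimate}
Let $\psi(\bm r,\bm r')=\prod_j(1+\theta\kappa_j(r_j,r_j'))$. For every law, the average of $\psi$ over these pairs converges in probability to $e^{m_\theta}$ as $N\to\infty$.
\end{proposition}

\begin{proof}
The function $\psi$ is bounded and continuous. A bounded region meets $O(\sqrt N)$ cubes, each with at most one unpaired observation, so the expected fraction left unpaired tends to $0$. Let $\mu^N_{\bm X}$ be the law of $\bm r$ given the cube containing $\bm X$. Given the cubes of all observations, the residuals are independent with these laws. Chebyshev's inequality, applied given the cubes and then to the cubes, shows that the average differs from $\E\iint\psi\,d\mu^N_{\bm X}d\mu^N_{\bm X}$ by a term tending to $0$ in probability. By martingale convergence, $\mu^N_{\bm X}\to\mu_{\bm X}$ weakly, almost surely. Bounded convergence completes the proof.
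\end{proof}

This convergence is not uniform over $\mathcal P$, so it does not give a finite-sample certificate.

\subsection{Guarantees Tailored for a Finite Validation Set}

Suppose now that we observe $N$ independent \emph{blocks}. Each consists of a draw of $\bm X$ and $k$ independent residuals $\bm r^1,\dots,\bm r^k$ from $\mu_{\bm X}$. A radius $\hat\rho\in[0,\infty]$ computed from the blocks is \emph{valid} if
\[
\P\big(V(\hat\rho)\leq\alpha\big)\geq1-\delta\qquad\text{for every law in }\mathcal P .
\]
By Proposition \ref{prop:half}, one such radius protects all concave constraints and all decision rules, including those chosen after seeing the validation data. Define
\[
\Lambda=\log\left(1+\frac{\log(1/\delta)}{N\alpha^2}\right),\qquad
\mathcal R=\frac\Delta\alpha+K^2\left[\left(1+\frac{\log m}k\right)\log\frac1\alpha+\frac{\sqrt{m\Lambda}}k\right].
\]

\begin{theorem}\label{thm:upper}
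For every $A\geq1$ there is a constant $C_A$ such that the following holds. Let $k\geq2$, $m^{-A}\leq\alpha\leq1/10$, $0<\delta\leq1/10$ and $N\geq C_A\log(1/\delta)/\alpha$. There is an explicit valid radius $\hat\rho$ such that, for all $K,\Delta$ and every law in $\mathcal G(K,\Delta)$,
\[
\P\big(\hat\rho^2\leq C_A\mathcal R\big)\geq1-\delta .
\]
\end{theorem}

Sub-Gaussianity is used only to bound the size of $\hat\rho$, and plays no role in its validity. The total loss $L$ of (\ref{bb2}) is replaced by a term involving only the excess loss. For fixed $\alpha,\delta,K,\Delta$, the radius stays bounded as $m$ grows once $k\geq\log m$ and $Nk^2\geq m$.

\medbreak
\noindent\textbf{Construction}
\medbreak

\noindent Form $B=\lceil\log(1/\delta)\rceil$ disjoint batches of $n=\lfloor N/B\rfloor$ blocks. Let $n_0=n/C_0$, for an absolute constant $C_0\geq1$ fixed below. We take $C_A$ large enough that $n_0\geq1/\alpha$. Set
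\begin{gather*}
k_0=\min\{\lfloor k/2\rfloor,m\},\qquad h=\min\left\{k_0,\ \lceil\log m\rceil,\ 1+\left\lfloor\tfrac12\log(n_0\alpha k_0)\right\rfloor\right\},\\
G=\lfloor k_0/h\rfloor,\qquad\omega=\max\{1,e^h/G\},\qquad\tau^2=8\log(m^4/\alpha),\qquad\tau_0^2=\tau^2/k_0,\\
\varepsilon=\frac1{n_0\alpha^2},\qquad\zeta=\max\{\varepsilon,\sqrt\varepsilon\},\qquad T=8\max\{1,\varepsilon\},\\
R=\frac{2\tau^2}h\log\frac8\alpha+\frac{\log(1+\zeta)}{k_0}\sqrt{\frac m{\log T}},\qquad\lambda=\frac{\log(1+\zeta)}R .
\end{gather*}
We have $\varepsilon\leq1/\alpha$, $Gh\geq k_0/2$ and $e^h/G\leq e^{2h}/k_0$. The following relations are then immediate, and we use them throughout:
\begin{gather}
\omega\leq\min\{em,e^2n_0\alpha\},\quad\frac T{\zeta^2}=8n_0\alpha^2,\quad\frac T\zeta\leq8n_0\alpha,\quad4(1+\zeta)\leq T\leq8(1+\zeta),\label{facts1}\\
\lambda\tau_0^2\leq\frac{\log T}{2\log(8/\alpha)}\leq\frac12,\quad\max\left\{2,\ \lambda R,\ \frac{\lambda^2m}{k_0^2}\right\}\leq\log T,\quad R\geq\max\{1,\tau_0^2\}.\label{facts2}
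\end{gather}

We attach a score to each block. To measure noise, form the differences $\bm d^i=\bm r^i-\bm r^{k_0+i}$ for $i\in[Gh]$, and split their indices into $G$ groups of size $h$. To measure bias, let $\bar{\bm r}$ and $\bar{\bm r}'$ be the averages of the first $k_0$ and the next $k_0$ residuals, and put
\[
\bm u=\cl_{\tau_0}(\bar{\bm r}),\qquad\bm u'=\cl_{\tau_0}(\bar{\bm r}'),\qquad w_j=u_ju_j',\qquad\Pi_j=\prod_{l\leq j}(1+\lambda w_l),\qquad\Pi_0=1 .
\]
Let $J$ be the first index with $\Pi_j>T$, or $J=m$ if there is none, and let $Y=(\Pi_J-1)/\zeta$. Define the events
\begin{gather*}
E_1=\Big\{\sum_{i\in I}(d^i_j)^2>\tau^2\text{ for some group $I$ and some }j\in[m]\Big\},\\
E_2=\big\{\norm{\bar{\bm r}-\bm u}^2>R\big\},\qquad E_3=\Big\{\lambda^2\sum_jw_j^2>\log T\Big\}.
\end{gather*}
The score of the block is
\[
\Psi=64\,(\omega\ind_{E_1}+\ind_{E_2}+\ind_{E_3})+Y .
\]

A \emph{scale} is a number $S=2^i$ with $i\in\mathbb Z$. It is \emph{accepted} if, after all residuals are divided by $S$, at least half of the batches have average score at most $\alpha/4$. With $C_1$ as in Lemma \ref{lem:sound} below, we return
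\[
\hat\rho=C_1\sqrt R\,\inf\{S:\text{ every scale }S'\geq S\text{ is accepted}\}.
\]
Testing nested hypotheses in a fixed order is a standard device; see Bates et al.\ (2021) \cite{bates}. The product $\Pi_j$ resembles the betting processes of Waudby-Smith and Ramdas (2024) \cite{wsr}, but it runs over the coordinates of one block.

\medbreak
\noindent\textbf{Analysis}
\medbreak

\noindent Write $\P_\mu,\E_\mu$ for probability and expectation given $\bm X$, where $\mu=\mu_{\bm X}$, and let $\bm\beta=\E_\mu\bm u$. The $w_j$ are conditionally independent with means $\beta_j^2$. Hence $\Pi_j$ is a positive submartingale, and
\begin{equation}\label{drift}
\zeta\,\E_\mu Y=\E_\mu\sum_{j\leq J}\lambda\beta_j^2\Pi_{j-1}\geq0,\qquad\Pi_J\leq2T .
\end{equation}
Thus stopping makes the score bounded while keeping its conditional mean nonnegative. Covariate values with a large bias cannot be offset by other covariate values.

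\begin{lemma}\label{lem:sound}
There are absolute constants $C_1,C_2\geq1$, independent of $C_0$, such that every law in $\mathcal P$ satisfies
\[
V(C_1\sqrt R)\leq\alpha/2+\E\Psi,\qquad\E\Psi^2\leq C_2n_0\alpha(\alpha+\E\Psi).
\]
\end{lemma}

\begin{proof}
We show that $v_\mu(C_1\sqrt R)\leq\alpha/2+\E_\mu\Psi$ for every product law $\mu$. We may assume $\E_\mu\Psi<1$. Writing $p_i=\P_\mu(E_i)$, we then have $\omega p_1,p_2,p_3\leq1/64$ and $\E_\mu Y\leq1$.

\emph{Step 1: the noise.} Let $\phi_j=\P_\mu(\sum_{i\leq h}(d^i_j)^2>\tau^2)$. By independence, $1-p_1$ is at most each of $\prod_j(1-\phi_j)^G$ and $\prod_j\P_\mu(|d^1_j|\leq\tau)^{Gh}$. Taking logarithms gives
\begin{equation}\label{noise}
\phi_j\leq\frac{2p_1}G\leq e^{-h},\qquad\sum_j\P_\mu(|d^1_j|>\tau)\leq\frac{4p_1}{k_0}.
\end{equation}
For $\tau^2/h\leq t^2\leq\tau^2$, let $l=\lceil\tau^2/t^2\rceil\leq\min\{h,2\tau^2/t^2\}$. If $|d_j^i|>t$ for all $i\leq l$, the sum defining $\phi_j$ exceeds $\tau^2$. Therefore
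\[
\P_\mu(|d^1_j|>t)\leq\phi_j^{1/l}\leq e^{-ht^2/(2\tau^2)} .
\]

Let $M_j$ be a median of $r_j$ under $\mu$, and put $\bm\xi=\cl_\tau(\bm r-\bm M)$ and $\bm c=\bm M+\E_\mu\bm\xi$. The symmetrization inequality $\P_\mu(|r_j-M_j|>t)\leq2\P_\mu(|d^1_j|>t)$ gives $\P_\mu(|\xi_j|>t)\leq4e^{-ht^2/(2\tau^2)}$ in the above range. This bound is trivial for all other $t\geq0$. It implies that $\xi_j-\E_\mu\xi_j$ is $C\tau/\sqrt h$-sub-Gaussian \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}. Symmetrization and (\ref{noise}) also give $\P_\mu(\bm r\neq\bm M+\bm\xi)\leq8p_1/k_0$. Since $R\geq(2\tau^2/h)\log(8/\alpha)$, the Chernoff bound yields
\begin{equation}\label{center}
v_\mu\big(\norm{\bm c}+C\sqrt R\big)\leq\alpha/2+8p_1\leq\alpha/2+\E_\mu\Psi .
\end{equation}
It remains to show that $\norm{\bm c}\leq C\sqrt R$.

\emph{Step 2: the bias of $\bm u$.} Let $\Sigma=\lambda^2\sum_j\E_\mu w_j^2$. The sum defining $E_3$ has mean $\Sigma$ and variance at most $\Sigma/4$. If $\Sigma>2\log T$, Chebyshev's inequality would give $1-p_3\leq1/\Sigma<1/4$. So $\Sigma\leq2\log T$, and Kolmogorov's maximal inequality gives
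\[
\P_\mu\Big(\max_j\Big|\lambda\sum_{l\leq j}(w_l-\beta_l^2)\Big|>2\log T\Big)\leq\frac1{2\log T}\leq\frac14 .
\]
Markov's inequality gives $\P_\mu(\Pi_J>T)\leq(1+\zeta)/T\leq1/4$. With probability at least $1/4$, neither of these two events nor $E_3$ occurs. In that case $J=m$ and, because $\log(1+t)\geq t-t^2$ for $|t|\leq1/2$,
\[
\Pi_j\geq T^{-3}\exp\Big(\lambda\sum_{l\leq j}\beta_l^2\Big)\qquad\text{for all }j .
\]
Insert this in (\ref{drift}) and use $\lambda\beta_j^2\geq(e^{\lambda\beta_j^2}-1)/2$. The sum telescopes, so $\zeta\geq(e^{\lambda\norm{\bm\beta}^2}-1)/(8T^3)$. By (\ref{facts1}) and Bernoulli's inequality,
\[
e^{\lambda\norm{\bm\beta}^2}\leq1+8^4(1+\zeta)^3\zeta\leq(1+\zeta)^{4099}.
\]
Hence $\norm{\bm\beta}^2\leq4099R$.

\emph{Step 3: comparing $\bm c$ and $\bm\beta$.} Choose a unit vector $\bm a$ with $\bm a^\top\bm c=\norm{\bm c}$. Let $\bar{\bm\xi}$ be the average of $\cl_\tau(\bm r^i-\bm M)$ over $i\leq k_0$. Both $\bm a^\top\bar{\bm\xi}$ and $\bm a^\top\bm u$ have variance at most $\tau_0^2$. The statements
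\[
\bar{\bm r}=\bm M+\bar{\bm\xi},\quad\bm a^\top(\bm M+\bar{\bm\xi})\geq\norm{\bm c}-2\tau_0,\quad\bm a^\top\bm u\leq\norm{\bm\beta}+2\tau_0,\quad\norm{\bar{\bm r}-\bm u}\leq\sqrt R
\]
thus fail with probabilities at most $1/8$, $1/4$, $1/4$ and $1/64$. They hold together with positive probability, so $\norm{\bm c}\leq\norm{\bm\beta}+4\tau_0+\sqrt R\leq C\sqrt R$. With (\ref{center}), this proves the first inequality.

\emph{Step 4: the second moment.} Since $0\leq\Psi-Y\leq192\omega$ and $0\leq\E Y\leq\E\Psi$,
\begin{equation}\label{second1}
\E\Psi^2\leq384\,\omega\,\E\Psi+2\,\E Y^2 .
\end{equation}
By (\ref{drift}),
\begin{equation}\label{second2}
\zeta^2\,\E_\mu Y^2\leq\E_\mu\Pi_J^2-1\leq2T(1+\zeta\,\E_\mu Y).
\end{equation}
The second inequality now follows from (\ref{facts1}).
\end{proof}

\begin{lemma}\label{lem:small}
There is an absolute constant $C_3\geq1$ such that, for $0<\gamma\leq1/32$, every law in $\mathcal G(\sqrt\gamma,\gamma\alpha R)$ satisfies $\E\Psi\leq C_3\gamma\alpha$ and $\E\Psi^2\leq C_3\gamma n_0\alpha^2$.
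\end{lemma}

\begin{proof}
Write $\bm b=\bm b(\bm X)$ and $z=\gamma+\norm{\bm b}^2/R$, so that $\E\norm{\bm b}^2/R\leq\gamma\alpha$ and $\E z\leq2\gamma$. We treat the four terms of $\Psi$ in turn.

\emph{The event $E_1$.} Each $d^i_j$ is $\sqrt{2\gamma}$-sub-Gaussian, so $\E_\mu\exp((d^i_j)^2/(8\gamma))\leq\sqrt2$. We have $G\leq m$, $2^{h/2}\leq m$, and $e^{-t/\gamma}\leq\gamma e^{-t}$ for $t\geq1$. Hence
\[
\omega\P_\mu(E_1)\leq\omega mG2^{h/2}e^{-\tau^2/(8\gamma)}\leq em^4\gamma e^{-\tau^2/8}=e\gamma\alpha .
\]

\emph{The event $E_2$.} Each $\bar r_j-b_j$ is $\sqrt{\gamma/k_0}$-sub-Gaussian. Integrating its tail gives $\E_\mu(|\bar r_j-b_j|-\tau_0)_+^2\leq4\gamma e^{-\tau^2/2}\leq4\gamma\alpha/m$. Since $|\bar r_j-u_j|\leq|b_j|+(|\bar r_j-b_j|-\tau_0)_+$, we get $\E_\mu\norm{\bar{\bm r}-\bm u}^2\leq2\norm{\bm b}^2+8\gamma\alpha$. It follows that $\P(E_2)\leq10\gamma\alpha$ and
\begin{equation}\label{beta}
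\norm{\bm\beta}^2\leq6\norm{\bm b}^2+16\gamma\alpha\leq16Rz .
\end{equation}

\emph{The event $E_3$.} We have $\E_\mu u_j^2\leq\min\{\tau_0^2,b_j^2\}+\gamma/k_0$. By (\ref{facts2}),
\begin{equation}\label{sigma}
\Sigma=\lambda^2\sum_j(\E_\mu u_j^2)^2\leq2\lambda^2\tau_0^2\norm{\bm b}^2+\frac{2\gamma^2\lambda^2m}{k_0^2}\leq2z\log T .
\end{equation}
The variables $\lambda^2w_j^2$ are independent and lie in $[0,\lambda^2\tau_0^4]$, and $\log T/(\lambda^2\tau_0^4)\geq4\log(8/\alpha)$. If $z\leq1/16$, then $2ez\leq1/e$, and the multiplicative Chernoff bound gives $\P_\mu(E_3)\leq(2ez)^{4\log(8/\alpha)}\leq2ez\alpha$. If $z>1/16$, then $\norm{\bm b}^2/R>1/32$, which has probability at most $32\gamma\alpha$. Hence $\P(E_3)\leq C\gamma\alpha$.

\emph{The term $Y$.} We claim that $\E_\mu Y\leq16\norm{\bm\beta}^2/R$. There are three cases.
\begin{itemize}
\item If $\varepsilon\leq1$, use (\ref{drift}) with $\Pi_{j-1}\leq T=8$ and $\lambda\leq\zeta/R$.
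\item If $\varepsilon>1$ and $\norm{\bm\beta}^2>R$, use $Y\leq2T/\zeta=16$.
\item If $\norm{\bm\beta}^2\leq R$, optional stopping gives $\E_\mu\Pi_J\leq\E_\mu\Pi_m\leq(1+\zeta)^{\norm{\bm\beta}^2/R}\leq1+\zeta\norm{\bm\beta}^2/R$.
\end{itemize}
By (\ref{beta}), $\E Y\leq C\gamma\alpha$. This completes the bound on $\E\Psi$.

For the second moment, $\Pi_j^2$ is also a submartingale. By (\ref{beta}) and (\ref{sigma}),
\[
\E_\mu\Pi_J^2\leq\E_\mu\Pi_m^2\leq e^{2\lambda\norm{\bm\beta}^2+\Sigma}\leq T^{34z}.
\]
If $34z\leq1$, this is at most $1+34zT$. Otherwise we use the last bound in (\ref{second2}). In both cases $\zeta^2\E_\mu Y^2\leq68zT+2T\zeta\,\E_\mu Y$. Taking expectations and applying (\ref{facts1}) and (\ref{second1}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Set $C_0=768C_2$. If $B$ independent events each have probability at most $t$, then at least half of them occur with probability at most $(4t)^{B/2}$.

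\emph{Validity.} Call a scale $S$ unsafe if $V(C_1\sqrt RS)>\alpha$. Lemma \ref{lem:sound}, applied to $\bm r/S$, then gives $\E\Psi>\alpha/2$. By Chebyshev's inequality, a batch has average score at most $\alpha/4$ with probability at most
\[
\frac{3C_2n_0\alpha\,\E\Psi}{n(\E\Psi/2)^2}\leq\frac{24C_2}{C_0}=\frac1{32}.
\]
An unsafe scale is therefore accepted with probability at most $8^{-B/2}\leq\delta$. If unsafe scales exist, there is a largest one, and it is not random. The event $V(\hat\rho)>\alpha$ implies that this scale exists and is accepted (when $\hat\rho=0$, use the right-continuity of $V$). So $\hat\rho$ is valid.

\emph{Size.} Let $\gamma_0=1/(1024e^2C_3)$, and let $S_0$ be the smallest scale with $\gamma_0S_0^2\geq K^2+\Delta/(\alpha R)$. At the scale $2^iS_0$ with $i\geq0$, Lemma \ref{lem:small} applies with $\gamma=4^{-i}\gamma_0$. Thus $\E\Psi\leq\alpha/8$, and a batch average exceeds $\alpha/4$ with probability at most $64C_3\gamma$. The scale is rejected with probability at most $(256C_3\gamma)^{B/2}\leq2^{-i-1}\delta$. Summing over $i$, with probability at least $1-\delta$,
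\[
\hat\rho^2\leq C_1^2RS_0^2\leq C(K^2R+\Delta/\alpha).
\]

\emph{The order of $R$.} Only here do we use $\alpha\geq m^{-A}$, and constants may now depend on $A$. Treating $\varepsilon\leq1$ and $\varepsilon>1$ separately gives
\[
\frac{\log^2(1+\zeta)}{\log T}\leq\log(1+\varepsilon)\leq C\Lambda\leq C\log\frac1\alpha .
\]
Also $1/k_0\leq3/k+1/m$. So the second term of $R$ is at most $C(\sqrt{m\Lambda}/k+\log(1/\alpha))$.

The first term of $R$ is at most $C\log(1/\alpha)(\log m)/h$. If $n_0\alpha k_0\geq m^{1/4}$, then $h\geq\min\{k_0,(\log m)/8\}$, and this term is at most $C(1+(\log m)/k)\log(1/\alpha)$. Otherwise $k_0<m$, so $k\leq3k_0$. Moreover $\Lambda\geq c\log(1+\varepsilon)\geq c/(n_0\alpha)$ and $n_0\alpha\geq1$. Therefore
\[
\frac{\sqrt{m\Lambda}}k\geq\frac{c\sqrt m}{n_0\alpha k_0}\geq cm^{1/4}\geq c\log\frac1\alpha\,\log m .
\]
In both cases $K^2R+\Delta/\alpha\leq C\mathcal R$.
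\end{proof}

The blocks can also be extracted from an ordinary independent sample. Suppose that a known function $\varpi(\bm X,\bm X')$ bounds the total variation distance between $\mu_{\bm X}$ and $\mu_{\bm X'}$. The choice $\varpi=\ind\{\bm X\neq\bm X'\}$ always qualifies. Using only the covariates, attach to each of the first $N$ observations its own $k-1$ further observations. If the values of $\varpi$ over these matches sum to at most $\delta$, run the procedure; otherwise return $\infty$. Given the covariates, a successful matching can be coupled to exact replicates except with probability $\delta$, so the radius is valid with $2\delta$ in place of $\delta$. As the sample grows, a successful matching exists with probability tending to one if the covariates are discrete, or if $\varpi$ is continuous and vanishes on the diagonal.

\subsection{Optimality of the Guarantees}

\begin{theorem}\label{thm:lower}
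For every $A\geq1$ there is $c_A>0$ such that the following holds. Let $k,N\geq1$, $m^{-A}\leq\alpha\leq1/10$ and $0<\delta\leq1/10$. For every valid radius $\hat\rho$ and all $K,\Delta$, some law in $\mathcal G(K,\Delta)$ satisfies
\[
\P\big(\hat\rho^2\geq c_A\mathcal R\big)\geq1/2 .
\]
\end{theorem}

The term $K^2\log(1/\alpha)(\log m)/k$ does not decrease with $N$. For fixed $k$, a logarithmic factor like the one $t_m$ contributes to (\ref{bb1}) is therefore necessary over this class. The exponent $1/4$ of the dimension in the radius is familiar from the confidence balls of Li (1989) \cite{li}.

The proof uses three classical tools: random conditional laws, as in Barber (2020) \cite{barber}; random signs, as in Ingster and Suslina (2003) \cite{ingster}; and moment matching, as in Lepski et al.\ (1999) \cite{lns}.

\begin{proof}
It suffices to treat each of the four terms of $\mathcal R$ separately. By scaling, assume $K=1$. Let $\bm X$ be uniform on a segment.

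\emph{The terms $\Delta/\alpha$ and $\log(1/\alpha)$.} Let $\bm r$ be a fixed vector of squared norm $\Delta/(2\alpha)$ on a set of covariates of probability $2\alpha$, and zero elsewhere. Then $V(\rho)\leq\alpha$ forces $\rho^2\geq\Delta/(2\alpha)$. If instead $\mu_{\bm X}=N(\bm0,I_m)$, it forces $\rho^2\geq c\log(1/\alpha)$. Validity gives the claim in both cases.

\emph{A reduction.} For a prior $\pi$ on product laws, write $\bar\pi=\int\mu^{\otimes k}d\pi(\mu)$. Suppose that $\pi_0$ is supported on laws with $1$-sub-Gaussian components, and that
\begin{equation}\label{priors}
\int v_\mu(\rho)\,d\pi_1(\mu)>\alpha,\qquad N\,\mathrm{KL}(\bar\pi_0\,\|\,\bar\pi_1)\leq\frac16\log\frac1\delta .
\end{equation}
We show that $\P(\hat\rho>\rho)>1/2$ for some law in $\mathcal G(1,0)$.

Let $q_i$ be the probability that $\hat\rho\leq\rho$ when the residuals of each block have law $\bar\pi_i$ and are independent of its covariate. Split the segment into $H$ equal intervals, and draw the conditional law on each interval independently from $\pi_i$. The $N$ covariates fall in distinct intervals with probability at least $1-N^2/H$. Hence the average of $\P(\hat\rho\leq\rho)$ over these draws tends to $q_i$ as $H\to\infty$.

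For $i=1$, the law of large numbers gives $V(\rho)>\alpha$ with probability tending to one. Validity then implies $q_1\leq\delta$. If $q_0\geq1/2$, the data processing inequality would give
\[
N\,\mathrm{KL}(\bar\pi_0\,\|\,\bar\pi_1)\geq\frac12\log\frac1\delta-\log2>\frac16\log\frac1\delta .
\]
So $q_0<1/2$, and some draw with $i=0$ and $H$ large is the required law.

\emph{The term $\sqrt{m\Lambda}/k$.} Let $\pi_0$ be concentrated on $N(\bm0,I_m)$. Under $\pi_1$, take this law with probability $1-4\alpha$. Otherwise take $N(\bm b,I_m)$, with $\bm b$ uniform on $\{-s,s\}^m$. For $\rho=s\sqrt m$, the integral in (\ref{priors}) is at least $2\alpha$. Write $\bar\pi_1=(1-4\alpha)\bar\pi_0+4\alpha Q$. A Gaussian integral gives $\chi^2(Q\,\|\,\bar\pi_0)=\cosh^m(ks^2)-1$. Hence
\[
\mathrm{KL}(\bar\pi_0\,\|\,\bar\pi_1)\leq\chi^2(\bar\pi_0\,\|\,\bar\pi_1)\leq\frac{16\alpha^2}{1-4\alpha}\chi^2(Q\,\|\,\bar\pi_0)\leq27\alpha^2\big(e^{mk^2s^4/2}-1\big).
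\]
Choose $mk^2s^4/2=\Lambda/162$. Since $e^{\Lambda/162}-1\leq(e^\Lambda-1)/162$, condition (\ref{priors}) holds, with $\rho^2=\sqrt{m\Lambda}/(9k)$.

\emph{The term $\log(1/\alpha)(\log m)/k$.} We may assume that $k\leq(\log m)/8$ and that $m$ exceeds a constant depending on $A$. Otherwise this term is at most a constant times $\log(1/\alpha)$.

Put $t^2=(\log m)/(4k)$. For $f\in[0,1]$, let $P_f$ give mass $f/2$ to each of $\pm t$ and mass $1-f$ to $0$. If $f\leq e^{-t^2}$, its moment of order $2l$ is $ft^{2l}\leq l!\leq(2l-1)!!$, so $P_f$ is $1$-sub-Gaussian.

Let $f_i=ie^{-t^2}/k$ for $0\leq i\leq k$, and let $a_i=\prod_{l\neq i}(1-f_l)/(f_i-f_l)$. By Lagrange interpolation, $\varphi(1)=\sum_ia_i\varphi(f_i)$ for every polynomial $\varphi$ of degree at most $k$. Furthermore,
\[
\sum_i|a_i|\leq\sum_i\frac{(ke^{t^2})^k}{i!\,(k-i)!}\leq(2e)^ke^{kt^2}\leq\sqrt m .
\]
Consider the measure with mass $(a_i)_+$ at each $f_i$, and the measure with mass $(-a_i)_+$ at each $f_i$ and mass $1$ at $1$. They have the same moments of orders $0,\dots,k$. Normalize them to probability measures $\nu_0$ and $\nu_1$. Then $\nu_0$ is supported on $[0,e^{-t^2}]$, and $\nu_1(\{1\})\geq m^{-1/2}$.

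Let $\pi_i$ give each coordinate the law $P_f$, with $f$ drawn from $\nu_i$ independently across coordinates. The probabilities under $P_f^{\otimes k}$ are polynomials in $f$ of degree at most $k$, so $\bar\pi_0=\bar\pi_1$.

Let $l=\lfloor\log_2(1/(4\alpha))\rfloor$, so that $c\log(1/\alpha)\leq l\leq\sqrt m/2$. By Chebyshev's inequality, with $\pi_1$-probability at least $1/2$ there are $l$ coordinates with $f=1$. These coordinates all equal $t$ with probability $2^{-l}\geq4\alpha$, so $v_\mu(\rho)\geq4\alpha$ for $\rho=t\sqrt l/2$. Thus (\ref{priors}) holds with $\rho^2\geq c\log(1/\alpha)(\log m)/k$.
\end{proof}

The condition $k\geq2$ in Theorem \ref{thm:upper} cannot be dropped, by the argument of \cite{barber,mc}. For $k=1$, let $\pi_0$ be concentrated on $N(\bm0,I_m)$, and let $\pi_1$ draw a point mass at a standard normal vector. Then $\bar\pi_0=\bar\pi_1$, and (\ref{priors}) holds whenever $\P(\chi^2_m>\rho^2)>\alpha$. With probability at least $1/2$, a valid radius is thus no smaller than the coverage radius, even for a perfect Gaussian model.

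\section{A Worked Example}\label{sec:example}

We compare the population bounds in a case with closed forms. Let the $r_j\in\{-1,1\}$ be conditionally independent with $|b_j(\bm X)|=s$, the signs of the biases depending arbitrarily on $\bm X$. Then $t_m=1$ and $L=m$. Both (\ref{bb1}) and (\ref{bb2}) require $\rho=\sqrt{m+2\log(1/\alpha)}$, and the coverage radius is $\sqrt m$.

Theorem \ref{thm:general}, with choice (a), $\tau=1$ and $\eta=0$, has $m_\theta=m\log(1+\theta s^2)$. It shows that $\rho=s\sqrt m+\sqrt{2\log(1/\alpha)}$ suffices. Table \ref{tab} evaluates these formulas.

\begin{table}[ht]
\centering
\caption{Radii for $\alpha=0.05$, to two decimals.}\label{tab}
\begin{tabular}{||l||c|c|c||}
\hline
 & $m=40$ & $m=1000$ & $m=10000$\\
\hline\hline
Bounds (\ref{bb1}) and (\ref{bb2}) & 6.78 & 31.72 & 100.03\\
Coverage & 6.32 & 31.62 & 100.00\\
Theorem \ref{thm:general}, $s=0.05$ & 2.76 & 4.03 & 7.45\\
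Theorem \ref{thm:general}, $s=0$ & 2.45 & 2.45 & 2.45\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under conditional independence, pairs of residuals separate the bias of a model from the noise in the data. This yields a violation bound that needs no tail assumption and can go far below the coverage radius. With repeated responses, the smallest radius that can be certified over $\mathcal G(K,\Delta)$ is of order $\sqrt{\mathcal R}$. The constants in Theorem \ref{thm:upper} are large, and we have not tried to optimize them. Reducing them, and finding the optimal rate when $\alpha$ is smaller than every power of $1/m$, remain open.

\end{document}
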